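# A Maximum-Norm Proof and a Correction for Sliding-Mode Nash Equilibrium Seeking in a Quadratic Duopoly

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits the finite-time theorem of Rodrigues, Oliveira, Krstić and Başar [1] on relay-based Nash equilibrium seeking in diagonally dominant quadratic duopolies. That theorem makes one assertion about an average system and another about the actual closed loop. We prove the first from a single inequality in a weighted maximum norm, which also gives the exact reaching time. The second is false for the control law as printed: from almost every initial condition, with small and fast probing, the players stay near their starting point forever. We show that it becomes true, for sufficiently fast probing, when each relay is fed the one-period mean of the demodulated payoff. The same inequality proves this corrected assertion on any bounded set of initial conditions, without linearization, time scaling or averaging theory.**

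## I. INTRODUCTION

A Nash equilibrium of a noncooperative game is a profile of actions from which no player gains by deviating alone. Extremum seeking (ES) [2] lets players approach such a profile while measuring only their own payoffs [3]. Each player adds a sinusoid to its action and demodulates the response to estimate its marginal payoff.

Proportional feedback of this estimate gives exponential convergence to a neighborhood of the equilibrium [3]. Continuous nonsmooth feedback of a filtered estimate gives practical fixed-time convergence [4]. In [1], the demodulated signal is sent directly through a relay, and related unit-vector designs appear in [5], [6]. Theorem 1 of [1] asserts that an average system reaches the equilibrium in finite time, and that the actual actions are within $\mathcal O(a+1/\omega)$ of it from then on, where $a$ and $\omega$ are the probing amplitude and frequency. The argument uses a trigonometric expansion of the estimate, a local linearization, a change of time scale, a quadratic Lyapunov function, a comparison theorem, and Plotnikov's averaging theorem [7].

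We replace these steps with one observation: *the player who is farthest from equilibrium, in suitably weighted units, moves toward it at full speed.* A small error at the relay input affects this only near the equilibrium, so one estimate serves both the average system and the actual loop.

The theorem of [1] cannot be proved exactly as printed, because its second assertion is false (Proposition 1). Under the same diagonal dominance assumption, Theorem 1 below proves the first assertion unchanged, with the exact reaching time. It also proves the entire estimate in the second assertion after one change to the controller: the demodulated signal is averaged over a probing period before it enters the relay.

The ingredients have earlier sources. Weighted maximum norms are classical Lyapunov functions for price adjustment [8] and for diagonally dominant games [9]. Diagonal dominance is also a standard condition for sliding modes [10], [11]. Filtering ahead of a nonsmooth element is done in [4], and one-period means are used in ES both as filters [12] and as a tool of analysis [13]. Among recent works that avoid averaging theorems, [14] treats scalar event-triggered ES. The scalar dither-free scheme of [15] uses, as we do, the fact that a bounded gradient error can mislead a relay only near the optimum. Our contributions are the counterexample, the exact reaching time, and the short common proof of the two assertions.

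## II. QUADRATIC DUOPOLY GAME: FORMULATION

Throughout, $i\in\{1,2\}$ denotes a player, $j$ denotes the other player, and $\|\cdot\|$ is the Euclidean norm. Player $i$ chooses $\theta_i\in\mathbb R$ to maximize

$$J_i(\theta)=\tfrac12\theta^TH^i\theta+(h^i)^T\theta+c_i, \tag{1}$$

where $H^i$ is symmetric and $H^i_{ii}<0$. Let $H$ be the matrix whose $i$th row is the $i$th row of $H^i$. We take $H$ to be invertible, as Assumption 1 below guarantees. The unique Nash equilibrium is then $\theta^*=-H^{-1}[h^1_1,\,h^2_2]^T$, and the *pseudogradient* has components

$$\frac{\partial J_i}{\partial\theta_i}(\theta)=\big(H(\theta-\theta^*)\big)_i. \tag{2}$$

### A. Nash Equilibrium Seeking

The probing and demodulating signals are

$$S_i(t)=a_i\sin(\omega_it),\qquad M_i(t)=\frac{2}{a_i}\sin(\omega_it).$$

Here $a_i>0$, and $\omega_1\ne\omega_2$ are positive integer multiples of $\omega=2\pi/T$. Player $i$ implements

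$$\theta_i=\hat\theta_i+S_i,\qquad \dot{\hat\theta}_i=u_i,\qquad \hat G_i=M_iJ_i(\theta). \tag{3}$$

Write $\tilde\theta=\hat\theta-\theta^*$ and $a=\sqrt{a_1^2+a_2^2}$. Then

$$\|\theta(t)-\theta^*\|\le\|\tilde\theta(t)\|+a,\qquad \theta(0)-\theta^*=\tilde\theta(0). \tag{4}$$

### B. Distributed Relay Actions

For gains $K_1,K_2>0$, put $K=\operatorname{diag}(K_1,K_2)$ and $k=[K_1,K_2]^T$. The law of [1, Eq. (28)] is the *instantaneous relay*

$$u_i(t)=K_i\operatorname{sgn}\hat G_i(t). \tag{5}$$

Our correction is the *period-mean relay*. For $t\in[nT,(n+1)T)$ and $n=0,1,\dots$, it is

$$u_i(t)=K_i\operatorname{sgn}\bar G_i(t),\qquad \bar G_i(t)=\frac1T\int_{(n-1)T}^{nT}\hat G_i(s)\,ds, \tag{6}$$

with $\operatorname{sgn}0=0$. To start, the players probe during $[-T,0]$ with $\hat\theta$ held at $\hat\theta(0)$. Each player needs only its own payoff and the common period $T$. The input on each period is a constant determined by the preceding period, so (3), (6) has a unique solution for all $t\ge0$.

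For the other discontinuous systems, solutions are understood in Filippov's sense [16]. They are absolutely continuous and satisfy the equations almost everywhere with $\operatorname{sgn}$ replaced by $\operatorname{Sgn}$, where $\operatorname{Sgn}0=[-1,1]$ and $\operatorname{Sgn}z=\{\operatorname{sgn}z\}$ for $z\neq0$.

### C. Closed-Loop System with the Instantaneous Relay

The sign of a product is the product of the signs. Hence (5) retains nothing about the payoff except its sign.

**Proposition 1.** *Suppose that neither payoff vanishes on the closed ball of radius $r$ about $\theta(0)$, and that $a+\pi\|k\|/\omega<r$. Then (3), (5) has a unique solution, and*

$$\|\theta(t)-\theta(0)\|\le a+\frac{\pi\|k\|}{\omega}\qquad\text{for all }t\ge0. \tag{7}$$

*Proof:* Let $\sigma_i=\operatorname{sgn}J_i(\theta(0))$. While $\theta$ remains in the ball, $\operatorname{sgn}\hat G_i(t)=\sigma_i\operatorname{sgn}\sin(\omega_it)$, which vanishes only at isolated instants. Therefore

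$$\hat\theta_i(t)=\hat\theta_i(0)+\sigma_iK_i\int_0^t\operatorname{sgn}\sin(\omega_is)\,ds. \tag{8}$$

The integral lies in $[0,\pi/\omega_i]$ and $\omega_i\ge\omega$, which gives (7). Thus $\theta$ never reaches the boundary of the ball, and (8) is the solution for all $t\ge0$. $\square$

Since $J_1J_2$ is a nonzero polynomial, such a ball exists for almost every $\theta(0)$, including points arbitrarily close to $\theta^*$. For small $a$ and large $\omega$, we then have

$$\inf_{t\ge0}\|\theta(t)-\theta^*\|\ \ge\ \|\theta(0)-\theta^*\|-a-\frac{\pi\|k\|}{\omega}.$$

This contradicts the residual bound $\mathcal O(a+1/\omega)$ of [1, Eq. (49)] for every game considered there, even if the coefficient of $1/\omega$ may depend on the amplitudes. Discarding the terms quadratic in $\tilde\theta$, as [1] does, is no remedy: near an equilibrium with nonzero payoffs, it leaves the signs unchanged.

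The error enters in [1, Eq. (38)]. There, the derivatives of the oscillating coefficients with respect to $\bar t=\omega t$ carry a factor $1/\omega$, which the chain rule in fact cancels. Consequently $\hat G$ is not a slow state, and the mean of its sign cannot be replaced by the sign of its mean.

### D. Average Closed-Loop System

In the original time variable, the system called the average system in [1, Eqs. (44)–(46)] is

$$\dot{\hat G}{}^{\rm av}\in HK\operatorname{Sgn}\hat G^{\rm av},\qquad \hat G^{\rm av}=H\tilde\theta^{\rm av}.$$

Equivalently,

$$\dot{\tilde\theta}{}^{\rm av}_i\in K_i\operatorname{Sgn}\big((H\tilde\theta^{\rm av})_i\big). \tag{9}$$

The following hypothesis is that of [1]. Its sign condition amounts to $K_i>0$, since $H_{ii}<0$.

**Assumption 1.** *The gains are positive and $HK$ is strictly diagonally dominant:*

$$\alpha_0:=\min_i\big(|H_{ii}|K_i-|H_{ij}|K_j\big)>0.$$

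Multiplying the two dominance inequalities gives

$$\Delta:=|H_{11}H_{22}|-|H_{12}H_{21}|>0,$$

so $H$ is invertible. We shall also use the positive vector

$$p:=\big[\,|H_{22}|+|H_{12}|,\ \ |H_{11}|+|H_{21}|\,\big]^T.$$

It depends only on $H$ and satisfies $|H_{ii}|p_i-|H_{ij}|p_j=\Delta$ for both $i$.

## III. STABILITY ANALYSIS

**Theorem 1.** *Let Assumption 1 hold, let $\tilde\theta^{\rm av}(0)=\tilde\theta(0)\ne0$, and set*

$$t_s:=\max_i\frac{|\tilde\theta_i(0)|}{K_i}.$$

*(a) We have $0<t_s\le\|\hat G^{\rm av}(0)\|/\alpha_0$. Along every solution of (9), $\hat G^{\rm av}(t)=0$ if and only if $t\ge t_s$.*

*(b) Fix $a_1,a_2>0$ and any $R>t_s$. There are constants $\omega_0$ and $C$, depending only on the payoffs, $K$, $a_1$, $a_2$ and $R$, such that for all $\omega>\omega_0$ the loop (3) with the period-mean relay (6) satisfies*

$$\|\theta(t)-\theta^*\|\le a+\frac C\omega+\begin{cases}M_\theta\|\theta(0)-\theta^*\|-mt,&0\le t<t_s,\\[2pt] 0,&t\ge t_s.\end{cases} \tag{10}$$

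*Here $M_\theta=\|p\|/\min_ip_i$ depends only on $H$, and $m=\|p\|\min_i(K_i/p_i)>0$ depends only on $H$ and $K$.*

*Proof:*

**Step 1: The farthest player moves inward.** For a positive vector $w$, define

$$|x|_w=\max_i\frac{|x_i|}{w_i},\qquad \beta_w=\min_i\big(|H_{ii}|w_i-|H_{ij}|w_j\big),\qquad \mu_w=\min_i\frac{K_i}{w_i}.$$

Note that $\|x\|\le\|w\|\,|x|_w$. We use only $w=k$, for which $\beta_k=\alpha_0$ and $\mu_k=1$, and $w=p$, for which $\beta_p=\Delta$.

If $x\ne0$, the index $i$ attains the maximum in $|x|_w$, and $\sigma=\operatorname{sgn}x_i$, then

$$\sigma(Hx)_i\le-|H_{ii}|w_i|x|_w+|H_{ij}|w_j|x|_w\le-\beta_w|x|_w. \tag{11}$$

Now let $x(t)$ be absolutely continuous on an interval starting at $0$, and suppose that almost everywhere

$$\dot x_i\in K_i\operatorname{Sgn}\big((Hx)_i+e_i\big),\qquad |e_i|\le\varepsilon,\qquad i=1,2. \tag{12}$$

We claim that on this interval

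$$|x(t)|_w\le\max\big\{|x(0)|_w-\mu_wt,\ \ \varepsilon/\beta_w\big\}. \tag{13}$$

The function $V=|x|_w$ is Lipschitz. Take a time at which $x$ and $V$ are differentiable, (12) holds, and $V>\varepsilon/\beta_w$. Choose $i$ and $\sigma$ as in (11). Then $\sigma((Hx)_i+e_i)<0$, so $\dot x_i=-\sigma K_i$. The nonnegative function $V-\sigma x_i/w_i$ vanishes at this time, so its derivative vanishes too. Hence $\dot V=-K_i/w_i\le-\mu_w$.

Thus $V$ decreases at rate at least $\mu_w$ while it exceeds $\varepsilon/\beta_w$, and it cannot cross that level upward. This proves (13).

**Step 2: The average system.** System (9) is (12) with $\varepsilon=0$. Since $t_s=|\tilde\theta(0)|_k$, inequality (13) with $w=k$ gives $\tilde\theta^{\rm av}(t)=0$ for $t\ge t_s$. The origin is not reached earlier, because the $i$th coordinate has speed at most $K_i$. Finally, (11) at $x=\tilde\theta(0)$ gives $\alpha_0t_s\le\|H\tilde\theta(0)\|$. This proves (a).

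**Step 3: The actual loop.** For fixed $z\in\mathbb R^2$,

$$J_i(z+S)=J_i(z)+\nabla J_i(z)^TS+\tfrac12S^TH^iS.$$

The first and last terms are even functions of time and $M_i$ is odd, so their products with $M_i$ have zero mean. The means of $M_iS_i$ and $M_iS_j$ are $1$ and $0$. By (2),

$$\frac1T\int_{(n-1)T}^{nT}M_i(s)J_i(z+S(s))\,ds=\big(H(z-\theta^*)\big)_i.$$

Taking $z=\hat\theta(t)$ for $t\in[nT,(n+1)T)$, we obtain $\bar G_i=(H\tilde\theta)_i+e_i$, where

$$e_i(t)=\frac1T\int_{(n-1)T}^{nT}M_i(s)\Big[J_i\big(\hat\theta(s)+S(s)\big)-J_i\big(\hat\theta(t)+S(s)\big)\Big]ds.$$

In this integral $0\le t-s\le2T$, so $\|\hat\theta(s)-\hat\theta(t)\|\le2\|k\|T$.

Let $L$ be a Lipschitz constant for both payoffs on the closed ball of radius $\|k\|R+a$ about $\theta^*$. As long as $|\tilde\theta|_k$ has not exceeded $R$, both arguments of $J_i$ lie in this ball. Hence

$$|e_i(t)|\le\frac2{a_i}\,L\cdot2\|k\|T\le\frac\gamma\omega,\qquad \gamma:=\frac{8\pi L\|k\|}{\min\{a_1,a_2\}},$$

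and $x=\tilde\theta$ satisfies (12) with $\varepsilon=\gamma/\omega$.

Let $\omega>\omega_0:=\gamma/(\alpha_0R)$. At a first time with $|\tilde\theta|_k=R$, inequality (13) would give $R\le\max\{t_s,\varepsilon/\alpha_0\}<R$. There is no such time, so (12) and (13) hold on $[0,\infty)$.

For $t\ge t_s$, inequality (13) with $w=k$ gives

$$\|\tilde\theta(t)\|\le\|k\|\varepsilon/\alpha_0.$$

For $t<t_s$, we have $\mu_pt\le\mu_p|\tilde\theta(0)|_k\le|\tilde\theta(0)|_p$. Both entries of the maximum in (13) with $w=p$ are therefore nonnegative, and

$$\|\tilde\theta(t)\|\le\|p\|\Big(|\tilde\theta(0)|_p-\mu_pt+\frac\varepsilon\Delta\Big)\le M_\theta\|\tilde\theta(0)\|-mt+\frac{\|p\|\varepsilon}{\Delta}.$$

By (4), these two bounds give (10) with $C=\gamma\max\{\|k\|/\alpha_0,\ \|p\|/\Delta\}$. $\square$

The constant $C$ inherits the factor $1/\min_ia_i$ from the demodulator. If also $\omega\ge C/a$, the residual in (10) is at most $2a$. For sufficiently large $\omega$ it is therefore $\mathcal O(a+1/\omega)$ with an absolute constant. Since $R$ is arbitrary, one choice of $\omega_0$ and $C$ covers any given bounded set of initial conditions.

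## IV. A WORKED EXAMPLE

The duopoly of [3], which is simulated in [1], can be examined in closed form. Its payoffs are

$$J_1=\big(100-5(\theta_1-\theta_2)\big)(\theta_1-30),\qquad J_2=5(\theta_1-\theta_2)(\theta_2-30),$$

so that

$$H=\begin{bmatrix}-10&5\\5&-10\end{bmatrix},\qquad \theta^*=\begin{bmatrix}130/3\\110/3\end{bmatrix}.$$

The data in [1] are $\hat\theta(0)=[50,\,110/3]^T$, $K_1=K_2=0.6$, $a_1=0.075$, $a_2=0.05$, $\omega_1=27$ and $\omega_2=22$. Thus $\omega=1$.

*Instantaneous relay.* Both payoffs are positive at $\theta(0)$. The nearest zero of either lies on the line $\theta_1-\theta_2=20$, at distance $20/(3\sqrt2)>4$. Since $a+\pi\|k\|/\omega<3$, Proposition 1 applies with $r=4$. By (8),

$$50\le\hat\theta_1(t)\le50.07,\qquad \theta_1(t)-\theta_1^*>6.5\qquad\text{for all }t\ge0.$$

These bounds persist if the amplitudes are reduced or both frequencies are scaled up. The convergent trajectories reported in [1] are therefore not solutions of (3), (5). We do not know how the simulated controller differed from the printed equations.

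*Average system and period-mean relay.* Here $\alpha_0=3$ and $p=[15,15]^T$. The exact reaching time is $t_s=100/9\approx11.1$, whereas the upper bound of [1] is $100\sqrt5/9\approx24.8$. Under (6), estimate (10) holds with $M_\theta=\sqrt2$ and $m=0.6\sqrt2$ once the frequencies are scaled so that $\omega>\omega_0$. We make no claim for (6) at $\omega=1$.

## V. CONCLUSIONS

Under diagonal dominance, inequality (11) forces the player with the largest weighted error to move toward the Nash equilibrium. This proves the finite-time assertion of [1] for the average system. It also shows that the reaching time is the least one allowed by the speed limits $|u_i|\le K_i$.

The assertion of [1] about the actual loop fails for the instantaneous relay, which sees only the sign of the payoff. With a one-period mean ahead of the relay and sufficiently fast probing, the same inequality gives the linear transient bound and the $\mathcal O(a+1/\omega)$ residual on any bounded set of initial conditions.

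## REFERENCES

[1] V. H. P. Rodrigues, T. R. Oliveira, M. Krstić, and T. Başar, "Sliding-mode Nash equilibrium seeking for a quadratic duopoly game," arXiv:2405.15762, 2024.

[2] M. Krstić and H.-H. Wang, "Stability of extremum seeking feedback for general nonlinear dynamic systems," *Automatica*, vol. 36, pp. 595–601, 2000.

[3] P. Frihauf, M. Krstić, and T. Başar, "Nash equilibrium seeking in noncooperative games," *IEEE Trans. Automat. Contr.*, vol. 57, pp. 1192–1207, 2012.

[4] J. I. Poveda, M. Krstić, and T. Başar, "Fixed-time Nash equilibrium seeking in time-varying networks," *IEEE Trans. Automat. Contr.*, vol. 68, pp. 1954–1969, 2023.

[5] E. F. T. Silva, P. H. S. Coutinho, T. R. Oliveira, and M. Krstić, "Multivariable extremum seeking unit-vector control design," arXiv:2504.07251, 2025.

[6] R. Luo, V. H. P. Rodrigues, T. R. Oliveira, and M. Krstić, "Gradient- and Newton-based unit vector extremum seeking control," arXiv:2508.08485, 2025.

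[7] V. A. Plotnikov, "Averaging of differential inclusions," *Ukrainian Mathematical Journal*, vol. 31, pp. 454–457, 1980.

[8] K. J. Arrow, H. D. Block, and L. Hurwicz, "On the stability of the competitive equilibrium, II," *Econometrica*, vol. 27, pp. 82–109, 1959.

[9] D. Gabay and H. Moulin, "On the uniqueness and stability of Nash-equilibria in noncooperative games," in *Applied Stochastic Control in Econometrics and Management Science*. North-Holland, 1980.

[10] V. I. Utkin, *Sliding Modes in Control and Optimization*. Springer, 1992.

[11] L. Hsu, E. Kaszkurewicz, and A. Bhaya, "Matrix-theoretic conditions for the realizability of sliding manifolds," *Systems & Control Letters*, vol. 40, pp. 145–152, 2000.

[12] M. Haring, N. van de Wouw, and D. Nešić, "Extremum-seeking control for nonlinear systems with periodic steady-state outputs," *Automatica*, vol. 49, pp. 1883–1891, 2013.

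[13] Y. Zhu and E. Fridman, "Extremum seeking via a time-delay approach to averaging," *Automatica*, vol. 135, 109965, 2022.

[14] V. H. P. Rodrigues, T. R. Oliveira, M. Krstić, and Z.-P. Jiang, "Small-gain analysis of robust event-triggered extremum seeking for scalar maps," arXiv:2611.25161, 2026.

[15] H. Kim, "Output-feedback integral sliding-mode extremum seeking with super-twisting differentiation," arXiv:2611.08345, 2026.

[16] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
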